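# Learning Transition Templates at the Optimal Rate in Multi-task RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Yin and Huang (2021) showed that an agent can transfer experience between state-action pairs whose transition vectors agree up to a permutation. We determine the sample complexity of their online setting up to logarithmic factors. For $T$ tasks with $S$ states, $A$ actions, $G$ unknown templates and gap $\omega$, our algorithm takes

$$\tilde O\left(\frac{G}{\epsilon^2(1-\gamma)^3}+\frac{TSA}{\epsilon(1-\gamma)^2\max\{\omega,\epsilon(1-\gamma)\}}\right)$$

non-$\epsilon$-optimal steps, and we show that both terms are necessary. No diameter or minimum task length is assumed. The result is new even for a single unstructured task, where it gives $\tilde O(SA/(\epsilon^2(1-\gamma)^3))$ for every $\epsilon$. To our knowledge, this is the first bound for general MDPs that matches the lower bound of Lattimore and Hutter (2012) without requiring $\epsilon$ to shrink with $S$.

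## 1 Introduction

In *multi-task reinforcement learning (MTRL)*, experience from earlier tasks should make later tasks cheaper. Sun, Yin and Huang (2021) achieve this by sorting each transition vector into a *template* and pooling the data of pairs with equal templates. With $H=1/(1-\gamma)$, the bound stated for their algorithm O-TempLe is

$$\tilde O\left(\frac{SGH^6}{\epsilon^3}+\frac{TSAH^2}{\omega_0^2\,\epsilon}\right),\qquad \omega_0=\max\Big\{\omega,\frac{\epsilon}{\sqrt S H^2}\Big\}.\tag{1}$$

Three questions remain. *(1) The cost of learning a template.* Must it grow with the number of states? *(2) The cost of recognizing a template.* This cost recurs in every task, so it dominates in the long run. *(3) The cost when transfer is impossible.* A multi-task learner should then be as good as the best single-task learner, but the optimal single-task rate is known only for very small $\epsilon$ or sparse transitions.

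A motivating example is a junction where two actions reach a goal with probabilities $1/2+\omega$ and $1/2-\omega$. They share a template, and telling them apart takes about $\omega^{-2}$ trials. However, a wrong trial loses only about $\omega H$ in value. Recognition should therefore cost $1/\omega$, provided that the agent makes full use of its data *before* recognition. This ties the second question to the third.

We propose *Validated Template Learning (V-TempLe)*, which answers all three.

**Summary of Contributions:** **(1)** V-TempLe reduces the first term of (1) by a factor $SH^3/\epsilon$ and the second by a factor of at least $1/\omega_0$. **(2)** It attains the optimal single-task sample complexity at every accuracy. **(3)** We prove a matching multi-task lower bound. The same construction shows that the tolerance for nearly equal probabilities stated with (1) is too generous for any algorithm, and our gap condition corrects it.

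## 2 Related Work

**PAC-MDP MTRL Algorithms.** Brunskill and Li (2013) transfer between tasks drawn from a small set of models. Sun, Yin and Huang (2021) introduced the setting studied here, together with the scheme of identifying a template at a small threshold and pooling afterwards, which we keep. Asadi et al. (2019) study the same equivalence within one task and prove regret bounds when it is known.

**Single-task Bounds.** Lattimore and Hutter (2012) prove a lower bound $\Omega(SAH^3/\epsilon^2)$. They match it when each pair has two successors, and lose a factor $S$ in general. Szita and Szepesvári (2010) obtain $\tilde O(SAH^6/\epsilon^2)$. Zhang, Zhou and Ji (2021), who evaluate the stationary policy in force at each step, obtain $\tilde O(SAH^{5.5}/\epsilon^2)$ for all $\epsilon$ and the optimal rate for $\epsilon\le1/\mathrm{poly}(S,A,H)$. An $S^2A$ term also remains in the worst-case discounted regret bound of Zamir, Zurek and Chen (2026).

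**Techniques We Build On.** Truncated value iteration is due to Jin et al. (2024). Chen, Lu and Zhang (2026) combine truncation with a dyadic decomposition of the iterates, give each difference a sample size proportional to its length, and bound its cumulative variance. Our union bound over update histories adapts the profile argument of Zhang, Chen, Lee and Du (2024). We also use the monotone bonus idea of Zhang, Ji and Du (2021), the comparison with $V^*$ of Azar, Osband and Munos (2017), and a holdout consulted through rare alarms, in the spirit of Dwork et al. (2015).

**Comparison with the Closest Methods.** Chen, Lu and Zhang draw fresh samples from a generative model, whereas an online agent must reuse data that shaped its own trajectory. The profile argument handles reuse when every layer of a finite-horizon MDP has its own kernel. Applied to dyadic estimates, it controls only the *total* error over all pairs, which does not give optimism. Our additions are a validation rule that restores optimism and a rule for choosing which iterate to follow.

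## 3 Preliminaries and Notations

**Standard RL Notations.** The agent meets at most $T$ MDPs in sequence, each with at most $S$ states, at most $A$ actions and discount $\gamma$. The tasks and their lengths are arbitrary and fixed in advance, and the last length may be infinite. Independently drawn tasks are covered by conditioning.

A *pair* $x=(t,s,a)$ is a state-action pair of task $t$. It has a transition vector $p_x$ and a deterministic reward $r_x\in[0,1]$, both initially unknown. Put $N=TSA$.

In the current task, $V^*$ is the optimal value and $V_h^*$ is the optimal value of the first $h$ discounted rewards. Thus $V^*_{h+1}\le V^*_h+\gamma^h$ and $V^*\le V_h^*+\gamma^hH$. We write $pf$, $\mathrm{Var}_p(f)$ and $\mathrm{sd}_p(f)$ for the mean, variance and standard deviation of $f$ under $p$. The symbol $\lesssim$ hides absolute constants.

**Sample Complexity.** Let $V_i^{\mathcal A}$ be the agent's expected discounted return from step $i$, given the history, if the current task were to continue forever. Step $i$ is a *mistake* if $V^*(s_i)-V_i^{\mathcal A}>\epsilon$. The sample complexity is the total number of mistakes (Kakade 2003; Strehl, Li and Littman 2009). This is the criterion of the PAC-MDP theorem used to derive (1).

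## 4 Learning with Templates

### 4.1 Templates and Their Gap

**Definition 1 (Transition Template; Sun, Yin and Huang).** The template of $x$ is $(g_x,r_x)$, where $g_x$ is $p_x$ sorted in non-increasing order and padded with zeros. The number of distinct templates is $G\le N$.

Let $\beta=c_1\epsilon/H^2$, where $c_1\le1/4$ is a small absolute constant.

**Definition 2 (Gap).** The tasks have gap $\omega\in[0,1]$ if the following hold.

- *Template gap.* Distinct templates satisfy $\|g-g'\|_2+|r-r'|\ge\omega$.
- *Ranking gap.* For every pair, the states can be partitioned into *levels* $I_1,I_2,\dots$ with $p(s)-p(s')\ge\omega$ whenever $s$ lies in an earlier level than $s'$. Moreover $\|p-\bar p\|_1\le\beta$, where $\bar p$ averages $p$ within each level.

Every sequence of tasks has gap $0$. With exact ties, $\omega$ is the quantity $\min(\tau,\nu)$ of Sun, Yin and Huang. They limit near-ties entry by entry, while we limit them in $\ell_1$. Proposition 5 shows that a change is necessary.

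### 4.2 Empirical Estimation

For a large absolute constant $c_0$, set

$$\iota=\Big\lceil\log_2\frac{c_0NH^2}{\epsilon\delta}\Big\rceil,\qquad u_0=40\iota,\qquad\bar n=2^{3\iota}.$$

Let $L=2^J$ be the least power of two that is at least $H\ln(16H/\epsilon)$. Then $H\le L\le2H\iota$, $J\le\iota$ and $\gamma^LH\le\epsilon/16$.

*Sharing is on* if $\omega\ge\epsilon/H$. In that case $m\le\bar n$ is the least power of two that is at least $400\iota/\omega^2$. Otherwise $m=\bar n$.

The planner will build iterates $0=V_0\le V_1\le\dots\le V_L\le H$ with $V_{h+1}\le V_h+\gamma^h$. It needs an estimate $F_h(x)$ of $p_xV_h$ for each $h<L$.

**Local estimation.** The visits to a pair are cut into consecutive *batches* of $\iota n$ visits, for $n=1,2,4,\dots,m$. A pair is *blind* until its first batch is complete. It then becomes *local* and uses its latest complete batch.

For $1\le b\le L$, let $w_b$ be the largest power of two dividing $b$. Batch $n$ supplies disjoint *folds* $b=1,\dots,L$, at fixed positions, of sizes $n_b=nw_b/L$. These fit because $\sum_bn_b=n(1+J/2)$. Let $\hat p_b$ be the empirical distribution of fold $b$. If $n_b<1$, the fold is empty and $\hat p_b$ is uniform.

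Put $D_b=V_b-V_{b-w_b}$, which takes values in $[0,w_b]$. Define $B(0)=\emptyset$ and $B(h)=\{h\}\cup B(h-w_h)$, so that $V_h=\sum_{b\in B(h)}D_b$. Each batch carries a *multiplier* $u$, initially $u_0$. Set

$$\rho_b(f,u)=\mathrm{sd}_{\hat p_b}(f)\sqrt{u/n_b}+3Lu/n,$$

$$F_h(x)=\sum_{b\in B(h)}\big[\hat p_bD_b+3\rho_b(D_b,u)\big]+\frac{5Lu}{n},\qquad \Psi_h(x)=\hat p_LV_h+\rho_L(V_h,u_0).$$

Fold $L$ never enters $F_h$. It provides the validation value $\Psi_h$.

**Pooled estimation.** If sharing is on, a pair that completes batch $m$ becomes *pooled*, as follows.

1. *Levels.* Sort $\hat p_L$ and cut it wherever it drops by more than $\omega/2$.
2. *Identification.* Join a pool whose founder has the same reward and a sorted $\hat p_L$ within $\ell_2$ distance $\omega/2$. If there is none, found a pool.
3. *Pooling.* On each later visit, add the level index of the next state to the pool.

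A pool is *refreshed* when its size reaches a power of two $n\le\bar n$. At that point $\hat q$ becomes the empirical distribution of its $n$ entries. Writing $\bar f(l)$ for the average of $f$ on the $l$-th level of $x$, set

$$F_h(x)=\hat q\bar V_h+\mathrm{sd}_{\hat q}(\bar V_h)\sqrt{u_0/n}+3Lu_0/n+\beta H.$$

A pair counts as blind if its pool is empty or contains a level that the pair lacks.

### 4.3 V-TempLe: Validated Template Learning

The agent keeps a *clock* $h$ that selects the iterate to follow.

> **Algorithm 1 (V-TempLe).** Input: $\epsilon,\delta,\gamma,\omega,N$. At each step, in state $s$:
>
> 1. If the task has just begun, or the last step completed a batch or refreshed a pool, call PLAN and set $h\leftarrow L-1$.
> 2. If $V_{h+1}(s)<V_L(s)-\epsilon/4$, set $h\leftarrow L-1$. Call this a *reset*.
> 3. While $h\ge1$ and $V_h(s)=V_{h+1}(s)$, decrease $h$ by one.
> 4. Take an action maximizing $Q_h(s,\cdot)$ and record the outcome.

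> **Algorithm 2 (PLAN).**
>
> 1. Set $V_0=0$. For $h=0,\dots,L-1$, let $Q_h(x)=H$ for blind pairs and $Q_h(x)=r_x+\gamma F_h(x)$ otherwise, and let
> $$V_{h+1}(s)=\min\big\{V_h(s)+\gamma^h,\ \max\{V_h(s),\max_aQ_h(s,a)\}\big\}.$$
> 2. If a local pair has $F_h(x)<\Psi_h(x)$ for some $h<L$, double its multiplier and return to line 1. Otherwise *accept* the plan.

The algorithm needs neither $G$ nor the task lengths. It computes $\tilde O(N)$ plans in total, each in polynomial time.

## 5 Theoretical Analysis

**Theorem 3 (Sample Complexity of V-TempLe).** *Let $0<\epsilon\le H$ and $0<\delta<1$. On tasks with gap $\omega\in[0,1]$, with probability at least $1-\delta$, Algorithm 1 makes at most $O(\iota^9\mathcal B)$ mistakes, where*

$$\mathcal B=\frac{GH^3}{\epsilon^2}+\frac{TSAH^2}{\epsilon\max\{\omega,\epsilon/H\}}.$$

**Remark.** (1) Learning a template costs as much as learning one state-action pair, however large its support. (2) The recurring cost is linear in $1/\omega$. (3) Tasks may be short, differ in size and contain unreachable states.

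**Proof Sketch.** Once the sequence of updates is fixed, fold $b$ is applied only to vectors built without folds of index $b$ or higher. There are $\exp(\tilde O(N))$ such sequences, so the squared normalized errors sum to $\tilde O(N)$. Validation gives optimism, and it raises a multiplier only when such an error is large. The clock keeps the variance of every dyadic difference small along the trajectory. Summing over windows that start at mistakes gives the bound. Details are in Appendix B.1.

**Comparison with a single-task learner.** Taking $T=1$ and $\omega=0$ gives $\tilde O(SAH^3/\epsilon^2)$ for every MDP and every $\epsilon\le H$. This gains a factor $H^{2.5}$ over the full-range bound of Zhang, Zhou and Ji, and a factor $S$ over that of Lattimore and Hutter. Since $\mathcal B\le2TSAH^3/\epsilon^2$, sharing never worsens the rate.

**Theorem 4 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\ge1/2$, $\epsilon\le cH$, $A\ge2$, $C\le G\le TSA$, $S\ge C\ln G$ and $0\le\omega\le c/\ln^2G$. For every agent, there are tasks with at most $G$ templates, gap $\omega$ and exact ties on which it makes at least $c\mathcal B$ mistakes with probability at least $1/20$.*

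**Remark.** (1) The hard tasks have finite diameter and may be arbitrarily long, so those assumptions do not by themselves improve the rate. (2) The conditions involving $\ln G$ only make room for $G$ separated templates.

The bound (1) is stated for templates whose adjacent entries differ either by at least $\nu$ or by at most about $\epsilon/(\sqrt SH^2)$. Such near-ties can hide the best action.

**Proposition 5 (Near-ties).** *For each $\gamma\ge1/2$ there is an $S$ such that the following holds for all small $\epsilon$ and all $T$. There are i.i.d. tasks of finite diameter with $A=2$, $G=4$ and template gap $1/4$, satisfying this entrywise condition with $\nu=1/S$, on which every agent makes $\Omega(TSH^3/\epsilon^2)$ mistakes with probability at least $1/20$.*

For $T\approx\epsilon^{-2}$ this is of order $\epsilon^{-4}$, whereas (1) would give $\tilde O(\epsilon^{-3})$. So (1) itself requires a smaller tolerance. An entrywise tolerance of $\beta/S^2$ implies our ranking condition.

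## 6 Conclusion and Discussion

We have found the minimax sample complexity of online template learning up to logarithmic factors, and with it that of exploration in a single discounted MDP. The logarithmic factors are not optimized. Like O-TempLe, our algorithm takes a valid lower bound on the gap as input. The optimal rate in the finite-model setting of Sun, Yin and Huang, where whole tasks repeat, is not addressed here.

# Appendix

## A Additional Definitions and Tools

**Definition 6 (Accuracy).** An estimate $\hat p$ of $p$, of nominal size $k>0$, is *$u$-accurate* for a function $f$ with values in $[0,w]$ if

$$|(\hat p-p)f|\le\mathrm{sd}_p(f)\sqrt{u/k}+wu/k,\qquad|\mathrm{sd}_{\hat p}(f)-\mathrm{sd}_p(f)|\le w\sqrt{u/k}.$$

Accuracy persists when $u$ increases, and it is automatic for $u\ge k$. For fold $b$ we take $k=n_b$ and $w=w_b$, so that $w/k=L/n$. Then $u$-accuracy gives

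$$\max\big\{|(\hat p_b-p)f|,\ \mathrm{sd}_p(f)\sqrt{u/n_b}\big\}\le\rho_b(f,u)\le\mathrm{sd}_p(f)\sqrt{u/n_b}+4Lu/n.\tag{2}$$

**Lemma 7.** *(a) For fixed $f$ and $u\ge1$, the empirical distribution of $k$ independent samples fails to be $u$-accurate with probability at most $4e^{-u/8}$.*

*(b) Suppose $0\le f^*\le f\le L$ and $\hat p$, of size $n$, is $u_0$-accurate for $f^*$ with $w=L$. Then $pf^*\le\hat pf+\mathrm{sd}_{\hat p}(f)\sqrt{u_0/n}+3Lu_0/n$.*

*Proof.* (a) We may assume $k\ge2$. By Bernstein's inequality, the first condition fails with probability at most $2e^{-u/2}$. Theorem 10 of Maurer and Pontil (2009) states that the square root of the unbiased sample variance is within $w\sqrt{2z/(k-1)}$ of $\mathrm{sd}_p(f)$, except with probability $2e^{-z}$. Take $z=u/8$ and multiply by $\sqrt{1-1/k}$. This gives $|\mathrm{sd}_{\hat p}(f)-\mathrm{sd}_p(f)|\le\frac w2\sqrt{u/k}+\frac w{2k}$, which suffices.

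(b) Accuracy gives $pf^*\le\hat pf^*+\mathrm{sd}_{\hat p}(f^*)\sqrt{u_0/n}+2Lu_0/n$. With $y=\hat p(f-f^*)$, we have $\mathrm{sd}_{\hat p}(f^*)\le\mathrm{sd}_{\hat p}(f)+\sqrt{Ly}$ and $\sqrt{Lyu_0/n}\le y+Lu_0/(4n)$. ∎

We also use Freedman's inequality. For martingale differences with $|\xi_i|\le w$, total conditional variance $\mathcal V$ and fixed $0<\eta\le1/w$, it gives $\sum\xi_i\le\eta\mathcal V+\iota/\eta$ except with probability $e^{-\iota}$. If $\mathcal V\le\bar nw^2$, a union bound over $\eta=2^{-j}/w$, $0\le j\le2\iota$, shows that

$$\textstyle\sum_i\xi_i\lesssim\sqrt{\iota\mathcal V}+w\iota\tag{3}$$

except with probability $3\iota e^{-\iota}$.

## B Proofs of Main Theorems

### B.1 Proof of Theorem 3

Lemmas 8–11 control the plans, and Lemmas 12–14 control the trajectory. Hidden constants do not depend on $c_0$ or $c_1$. The failure probabilities below total $O((N+\iota^2)e^{-\iota})$, which is at most $\delta$ for large $c_0$. Once an event has been established, we work on it.

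In a given plan, the *test* of fold $b<L$ is $D_b$. The tests of fold $L$ are $V_0,\dots,V_{L-1}$.

**Lemma 8.** *A local pair with multiplier $u$ passes validation if all its folds are $u$-accurate for their tests.*

*Proof.* Accuracy of fold $L$ and (2) give $\Psi_h\le pV_h+2\,\mathrm{sd}_p(V_h)\sqrt{u/n}+5Lu/n$. By (2), the triangle inequality and $n_b\le n$,

$$pV_h\le\sum_{b\in B(h)}\big[\hat p_bD_b+\rho_b(D_b,u)\big],\qquad\mathrm{sd}_p(V_h)\sqrt{u/n}\le\sum_{b\in B(h)}\rho_b(D_b,u).$$

Hence $\Psi_h\le F_h$. ∎

In particular, a multiplier $u\ge n$ is never doubled. The *log* of a run lists its updates in order: task starts, batch completions, pool refreshes and doublings. The last three carry the name of the pair concerned. A pair has at most $3\iota+1$ batches, each with at most $3\iota$ doublings, and a pool has at most $3\iota+1$ refreshes. So the log has length at most $U=12N\iota^2$, over an alphabet of size at most $4N$.

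**The probability space.** Draw all batches of all pairs independently in advance.

When sharing is on, entries within a level differ by at most $\beta\le\omega/4$. The levels are therefore obtained by cutting the sorted vector at its drops of size at least $\omega$. Consequently the level masses $q(l)=p(I_l)$ depend only on the template, up to a last level of mass zero. There are at most $\ell=2/\omega$ levels.

For each template, draw an independent i.i.d. *stream* from $q$. On a visit after the last batch, read the next unused level from the stream of the pair's true template, and draw the next state from $p$ conditioned on that level. This generates the correct law of the run.

**Lemma 9.** *Except with probability $(N+4)e^{-\iota}$, the following hold.*

*(a) Fold $L$ of every batch is $u_0$-accurate for every $V_h^*$ with $h<L$.*

*(b) If sharing is on, all levels are found correctly, and pooled pairs share a pool exactly when they share a template.*

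*(c) If sharing is on, then for every pair and every power of two $n\le\bar n$, the first $n$ entries of its stream are $u_0$-accurate for $\bar V^*$ and each $\bar V_h^*$ with $h<L$ (taking $w=L$), and for each level indicator (taking $w=1$).*

*Proof.* Parts (a) and (c) consist of at most $2^{4\iota}$ instances of Lemma 7(a), each failing with probability at most $4e^{-5\iota}$.

For (b), fold $L$ of batch $m$ has $\mathbb E\|\hat p_L-p\|_2\le m^{-1/2}$. McDiarmid's inequality gives $\|\hat p_L-p\|_2\le2\sqrt{\iota/m}\le\omega/10$ except with probability $e^{-\iota}$ per pair. Estimated entries then differ by less than $\omega/2$ within a level, and by at least $4\omega/5$, in the correct order, across levels.

Sorting does not increase $\ell_2$ distances, by the rearrangement inequality. So sorted estimates are within $\omega/5$ for equal templates, and at least $4\omega/5$ apart for distinct templates with equal rewards. ∎

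The next lemma removes the extra factor $S$.

**Lemma 10.** *Except with further probability $e^{-\iota}$, there are numbers $z(x,n)\ge u_0$ such that:*

*(a) every fold of batch $n$ of $x$ is $z(x,n)$-accurate for its tests in every plan, accepted or not, computed in the task of $x$;*

*(b) $\sum_{x,n}z(x,n)\lesssim N\iota^3$;*

*(c) the multiplier of that batch never exceeds $2z(x,n)$.*

*Proof.* Fix a possible log $\Theta$. Each prefix of $\Theta$ specifies a task, the status, batch and multiplier of each pair, and a pool size for each template. Define the *ideal plan* of the prefix by running line 1 of PLAN with these choices, using the pre-drawn folds and streams and the true rewards and levels. This definition does not require the run to produce $\Theta$.

Since $B(h)\subseteq\{1,\dots,h\}$, induction shows that the ideal $V_h$ depends only on the streams and on folds of index less than $h$. Hence every test of fold $b$ depends only on the streams and on folds of index less than $b$.

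Let $z_\Theta(x,n,b)$ be the least $u\ge u_0$ for which fold $(x,n,b)$ is $u$-accurate for its tests in all ideal plans of $\Theta$ in its task. There are at most $UL$ such tests, and empty folds have $z_\Theta=u_0$.

Condition on the streams and on all folds of index less than $b$. The variables $z_\Theta(x,n,b)$ are then independent over $(x,n)$. By Lemma 7(a), for $y\ge0$,

$$\Pr(z_\Theta>u_0+y)\le4ULe^{-(u_0+y)/8}\le e^{-y/8}/L.$$

So the conditional mean of $e^{(z_\Theta-u_0)/16}$ is at most $1+1/L$. There are at most $4\iota NL$ folds. Integrating out $b=L,L-1,\dots,1$ in turn gives

$$\mathbb E\exp\Big(\tfrac1{16}\sum_{x,n,b}\big(z_\Theta(x,n,b)-u_0\big)\Big)\le e^{4\iota N}.$$

There are at most $(4N+1)^U$ logs. By Markov's inequality, except with probability $e^{-\iota}$, all of them satisfy

$$\sum_{x,n,b}(z_\Theta-u_0)\le16\big(4\iota N+U\ln(4N+1)+\iota\big)\lesssim N\iota^3.$$

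Now let $\Theta$ be the actual log and put $z(x,n)=\max_bz_\Theta(x,n,b)$. By Lemma 9(b), every computed plan is an ideal plan of $\Theta$. This proves (a) and (b). By Lemma 8, a multiplier is doubled only while it is below $z(x,n)$, which proves (c). ∎

Define a probability vector $\tilde p_x$ by $\tilde p_x=\hat p_L$ for a local pair, and by $\tilde p_xf=\hat q\bar f$ for a pooled pair.

**Lemma 11.** *Every accepted plan satisfies $V_L\ge V^*-\epsilon/16$. It also satisfies $V_{h+1}(s)\ge r_x+\gamma\tilde p_xV_h$ for all $h<L$ and all non-blind pairs $x$ at $s$.*

*Proof.* Suppose $V_h\ge V_h^*$. For a local pair, validation and Lemma 7(b) give $F_h\ge\Psi_h\ge pV_h^*$. For a pooled pair, Lemma 7(b) gives $F_h\ge q\bar V_h^*+\beta H\ge pV_h^*$. Blind pairs have $Q_h=H$. Thus both $\max_aQ_h(\cdot,a)$ and $V_h+\gamma^h$ are at least $V^*_{h+1}$. By induction, $V_L\ge V_L^*\ge V^*-\epsilon/16$.

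For the second claim, note that $Q_h(x)\ge r_x+\gamma\tilde p_xV_h$. The truncation value obeys the same bound. This is clear for $h=0$, and for $h\ge1$ induction gives

$$V_h(s)+\gamma^h\ge r_x+\gamma\tilde p_x(V_{h-1}+\gamma^{h-1})\ge r_x+\gamma\tilde p_xV_h.\qquad∎$$

**Windows.** Fix a positive integer $K$ with $KL\le\bar n$. Call a mistake *eligible* if at least $L$ further steps of its task follow it. Open a *window* of $L$ steps at the first eligible mistake, then at the first one after that window, and so on, stopping after $K$ windows. The starting times $i_k$ are stopping times.

If fewer than $K$ windows open, there are at most $(K+T)L$ mistakes. We therefore study the event that $K$ windows open. All martingale inequalities are applied to the unconditioned process. Sums over $i$ range over window steps, and $\lambda_i=\gamma^{i-i_k}$ in window $k$. Thus $\sum\lambda_i\le HK$.

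At step $i$, let $h_i$ be the clock in line 4, and let $p_i,r_i$ belong to the chosen pair. In any quantity indexed by $i$, the iterates come from the plan in force at step $i$. Put $v_i=V_{h_i+1}(s_i)$. Lines 2–4 and Lemma 11 give

$$V^*(s_i)-5\epsilon/16\le v_i\le Q_{h_i}(s_i,a_i).\tag{4}$$

The upper bound holds because, after line 3, either $h_i=0$ or $V_{h_i+1}(s_i)>V_{h_i}(s_i)$.

Let $\chi_i$ indicate that PLAN is called at step $i+1$, and let $\psi_i$ indicate a reset at step $i+1$. Define the *gain*

$$\Delta_i=(1-\chi_i)\big(v_{i+1}-V_{h_i}(s_{i+1})\big).$$

Then $\Delta_i\ge\psi_i\epsilon/4$ and $\sum\chi_i\le U$. Set $\Gamma=\sum\lambda_i\gamma\Delta_i$ and $M=K\epsilon+\Gamma$. Writing $1=\gamma+1/H$ shows that

$$\textstyle K+\sum\lambda_i\psi_i\le2K+4\Gamma/\epsilon\le4M/\epsilon.\tag{5}$$

For $0\le j\le J$, let $[h]_j=2^j\lfloor h/2^j\rfloor$ and $f_{ij}=V_{h_i}-V_{[h_i]_j}$, which takes values in $[0,2^j]$. Define the variances

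$$\sigma_i^2=\sum_{j=0}^J\frac L{2^j}\mathrm{Var}_{p_i}(f_{ij}),\qquad\zeta_i=\gamma\,\mathrm{sd}_{p_i}(V_{h_i}-V^*).$$

Then $\sigma_i\le L$. Since $f_{iJ}=V_{h_i}$, we also have $\mathrm{sd}_{p_i}(V_{[h_i]_j})\le2\sigma_i$ for every $j$. Define the errors

$$e_i=(v_i-r_i-\gamma p_iV_{h_i})_+,\qquad e_i'=\max_j\big(r_i+\gamma p_iV_{[h_i]_j}-V_{[h_i]_j+1}(s_i)\big)_+,$$

and the totals

$$\textstyle E=\sum\lambda_ie_i,\qquad\Sigma=\sum\lambda_i\sigma_i^2,\qquad Z=\sum\lambda_i\zeta_i^2.$$

Finally, let $X=N\iota^5/\omega$ if sharing is on, and $X=N\iota^5$ otherwise.

**Lemma 12 (Errors).** *We have*

$$\textstyle\sum\lambda_i(e_i+e_i')\lesssim\sqrt{X\Sigma}+LX+c_1M.\tag{6}$$

*If sharing is on, we also have*

$$E\lesssim\iota\sqrt{G\Sigma}+\sqrt{XZ}+LX+c_1M.\tag{7}$$

*Proof.* We choose $\alpha_i$ at each step so that

$$e_i+e_i'\lesssim\sigma_i\sqrt{\alpha_i}+L\alpha_i+\beta H.\tag{8}$$

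Write $h=h_i$ and $p=p_i$. At a non-blind pair, (4) and Lemma 11 give

$$e_i\le\gamma(F_h-pV_h)_+,\qquad e_i'\le\max_j|(\tilde p-p)V_{[h]_j}|.$$

*Blind steps.* Both errors are at most $H$, so take $\alpha_i=1$. There are at most $N\iota+G$ such steps.

*Local steps.* Take $\alpha_i=\iota z(x,n)/n$. Each $D_b$ with $b\in B(h)$ equals $f_{i,j+1}-f_{ij}$, where $w_b=2^j$, and distinct $b$ have distinct $j$. Hence $\sum_{b\in B(h)}(L/w_b)\mathrm{Var}_p(D_b)\le6\sigma_i^2$. By Lemma 10, inequality (2) at level $2z$, and Cauchy–Schwarz,

$$F_h-pV_h\le4\sum_{b\in B(h)}\rho_b(D_b,2z)+10Lz/n\lesssim\sigma_i\sqrt{\alpha_i}+L\alpha_i.$$

Accuracy of fold $L$ gives the same bound for $e_i'$.

Batch $n$ is used in at most $2\iota n$ window steps. For $n=\bar n$ this follows from $KL\le\bar n$. So the local $\alpha_i$ sum to $O(N\iota^5)$.

*Pooled steps.* Take $\alpha_i=\ell\iota/n$, where $n$ is the size of $\hat q$. By Lemma 9(c), $|\hat q(l)-q(l)|\le\sqrt{q(l)u_0/n}+u_0/n$, and in particular $\hat q(l)\le2q(l)+2u_0/n$. Let $f$ be any function with $|f|\le H$. Centering $\bar f$ at $q\bar f$ and using Cauchy–Schwarz gives

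$$|(\hat q-q)\bar f|\lesssim\mathrm{sd}_q(\bar f)\sqrt{\alpha_i}+H\alpha_i,\qquad\mathrm{sd}_{\hat q}(\bar f)\lesssim\mathrm{sd}_q(\bar f)+H\sqrt{\alpha_i}.$$

Since $q\bar f=\bar pf$, we have $|q\bar f-pf|\le\beta H$. Jensen's inequality gives

$$\mathrm{Var}_q(\bar f)\le\bar p\big[(f-pf)^2\big]\le\mathrm{Var}_p(f)+4\beta H^2.$$

Applying these bounds to $f=V_{[h]_j}$ and using $\sqrt{\beta\alpha_i}\le\beta+\alpha_i$ proves (8).

For a sharper bound, split $V_h=V^*+(V_h-V^*)$. Use Lemma 9(c) for $\bar V^*$, together with $\mathrm{sd}_q(\bar V^*)\le\mathrm{sd}_q(\bar V_h)+\mathrm{sd}_q(\bar V_h-\bar V^*)$. Use the uniform bounds above for the second part and for the bonus. This gives

$$e_i\lesssim\sigma_i\sqrt{\iota/n}+\zeta_i\sqrt{\alpha_i}+L\alpha_i+\beta H.\tag{9}$$

A pool estimate of size $n$ is used in at most $n$ window steps. So $\sum\iota/n\lesssim G\iota^2$ over pooled steps, and their $\alpha_i$ sum to $O(G\iota^2/\omega)$.

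*Summation.* Altogether $\sum\alpha_i\lesssim X$, and $\sum\lambda_i\beta H\le c_1K\epsilon\le c_1M$. Thus (6) follows from (8) by Cauchy–Schwarz.

With sharing on, there are at most $2\iota mN\lesssim N\iota^2/\omega^2$ local steps. Therefore

$$\sum_{\text{local}}\sigma_i\sqrt{\alpha_i}\lesssim L\sqrt{(N\iota^2/\omega^2)\,N\iota^5}\le LX.$$

Adding the blind steps and summing (9) over the pooled steps proves (7). ∎

**Lemma 13 (Variances).** *Put $\bar\Sigma=\iota L^2M/\epsilon+\iota^2L^2X$. Except with further probability $O(\iota^2e^{-\iota})$,*

$$\Sigma\lesssim\bar\Sigma,\qquad Z\lesssim H(E+M)+H^2X.$$

*Proof.* We first derive a general inequality. Let $f_i$ be determined by the history at step $i$, with $|f_i|\le w$. Suppose that $y_i\in[0,w]$ and $\eta_i\ge0$ satisfy $y_i\le p_if_i+\eta_i$. Then

$$\mathrm{Var}_{p_i}(f_i)\le p_if_i^2-y_i^2+2w\eta_i.$$

Apply (3) to $\lambda_i(p_if_i^2-f_i(s_{i+1})^2)$, using $\mathrm{Var}(f_i^2)\le4w^2\mathrm{Var}(f_i)$. Absorbing the square-root term into the left side gives

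$$\sum\lambda_i\mathrm{Var}_{p_i}(f_i)\le2\sum\lambda_i\big(f_i(s_{i+1})^2-y_i^2\big)+4w\sum\lambda_i\eta_i+O(w^2\iota).\tag{10}$$

*The bound on $\Sigma$.* Fix $j$. Take $w=2^j$, $f_i=f_{ij}$ and $y_i=v_i-V_{[h_i]_j}(s_i)\in[0,w]$. The definitions of the errors and $V_{h+1}\le V_h+1$ allow $\eta_i=1+e_i+e_i'$. We claim that

$$\frac{f_i(s_{i+1})^2}w\le\frac{y_{i+1}^2}w+[h_i]_j-[h_{i+1}]_j+L(\chi_i+\psi_i).$$

The left side is at most $w$, and there are three cases.

- After a new plan or a reset, the claim holds because $[h_{i+1}]_j\le L-w$.
- Otherwise the clock cannot increase. If its rounded value decreases, it does so by at least $w$.
- If the rounded value is unchanged, then $0\le f_i(s_{i+1})\le y_{i+1}$, because $\Delta_i\ge0$.

The potential $\Phi_i=y_i^2/w+L-[h_i]_j$ lies in $[0,2L]$. The weights decrease within a window, so summation by parts bounds $\sum\lambda_i(\Phi_{i+1}-\Phi_i)$ by $2L$ per window. Now (10) and (5) give

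$$\frac1w\sum\lambda_i\mathrm{Var}_{p_i}(f_{ij})\lesssim\frac{LM}\epsilon+LU+\sum\lambda_i(e_i+e_i').$$

Multiply by $L$, sum over $j$, and apply (6) and $\epsilon\le L$. We obtain

$$\Sigma\lesssim\iota L^2M/\epsilon+\iota L^2X+\iota L\sqrt{X\Sigma},$$

so $\Sigma\lesssim\bar\Sigma$.

*The bound on $Z$.* Take $w=2H$, $f_i=\gamma(V_{h_i}-V^*+\epsilon/2)$ and $y_i=v_i-V^*(s_i)+\epsilon/2$. By (4), $y_i\in[0,w]$. Since $V^*(s_i)\ge r_i+\gamma p_iV^*$, we may take $\eta_i=e_i+\epsilon/(2H)$.

We have $|f_i(s_{i+1})-\gamma y_{i+1}|\le\gamma\Delta_i+H\chi_i$, so

$$f_i(s_{i+1})^2\le\gamma y_{i+1}^2+4H(\gamma\Delta_i+H\chi_i).$$

The sum $\sum\lambda_i(\gamma y_{i+1}^2-y_i^2)$ telescopes to at most $4\gamma^LH^2\le H\epsilon$ per window. Substituting in (10) gives the claim. ∎

**Lemma 14 (Mistakes).** *Except with further probability $O(\iota e^{-\iota})$, if $K$ windows open then $M\lesssim E+\sqrt{\iota\bar\Sigma}+LX$.*

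*Proof.* Let $Y_k=V^*(s_{i_k})-\sum_{i\in\text{window }k}\lambda_ir_i$, with $Y_k=\epsilon$ if that window never opens. A window starts at a mistake and rewards are nonnegative, so $Y_k$ has conditional mean at least $\epsilon$. Its conditional range has length at most $H$. By the Azuma–Hoeffding inequality, $\sum_kY_k\ge K\epsilon-H\sqrt{K\iota}$ except with probability $e^{-2\iota}$.

Put $\xi_i=\gamma(p_iV_{h_i}-V_{h_i}(s_{i+1}))$. By the definitions of $e_i$ and $\Delta_i$,

$$v_i\le r_i+\gamma v_{i+1}+e_i+\xi_i-\gamma\Delta_i+H\chi_i.$$

Multiply by $\lambda_i$ and telescope in each window. Using (4) and $\gamma^LH\le\epsilon/16$, we get

$$\textstyle\sum_kY_k\le\frac38K\epsilon+E-\Gamma+HU+\sum\lambda_i\xi_i.$$

By (3), the last sum is $O(\sqrt{\iota\Sigma}+H\iota)$. Compare the two bounds on $\sum_kY_k$, and use $\Sigma\lesssim\bar\Sigma$ and $H^2K\iota\le\bar\Sigma$. ∎

*Proof of Theorem 3.* Suppose that $K$ windows open. Choose $c_1$ small enough that the terms $c_1M$ below can be absorbed into the left side.

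If sharing is off, Lemma 14 and (6) give

$$M\lesssim\sqrt{X\bar\Sigma}+LX\lesssim L\sqrt{\iota XM/\epsilon}+\iota LX.$$

Since $\epsilon\le L$, this yields $M\lesssim\iota L^2X/\epsilon$. As $K\le M/\epsilon$,

$$K\lesssim\iota^8NH^2/\epsilon^2.\tag{11}$$

If sharing is on, Lemmas 13 and 14 and (7) give

$$E+M\lesssim\iota\sqrt{G\bar\Sigma}+\sqrt{HX(E+M)}+LX.$$

Absorb the middle term and use $\iota^4G\le X$. Then $M\lesssim L\sqrt{\iota^3GM/\epsilon}+LX$, so

$$K\lesssim\frac{\iota^5GH^2}{\epsilon^2}+\frac{\iota^6NH}{\omega\epsilon}.\tag{12}$$

Choose $K$ to be a sufficiently large constant times the right side of (11) or (12), rounded up. In both cases $KL\lesssim\iota^9NH^3/\epsilon^2\le\iota^92^{2\iota}$, so $KL\le\bar n$ for large $c_0$, as required.

This choice contradicts (11) or (12). So with probability at least $1-\delta$, fewer than $K$ windows open, and there are at most $(K+T)L\lesssim\iota^9\mathcal B$ mistakes. ∎

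### B.2 Proofs of Theorem 4 and Proposition 5

We adapt the waiting-state construction of Lattimore and Hutter (2012) and the change of measure of Auer et al. (2002). The waiting time is tuned to the gap, and uniform jumps keep the ranking gap large.

Let $\gamma\ge1/2$ and $4000\epsilon/H\le\theta\le1/16$. Put $\kappa=4000\epsilon/(\theta H^2)$, so that $\kappa\le1/H$. A *hard task* has $A'\ge2$ actions and $120d$ states, and starts in a waiting state. A *jump* moves to a uniformly random state.

| Type | Number | Reward | Transition |
|---|---|---|---|
| waiting | $117d$ | $1/2$ | jump with probability $\kappa$, otherwise stay |
| winning | $d$ | $1$ | jump with probability $1/H$, otherwise stay |
| losing | $d$ | $0$ | jump with probability $1/H$, otherwise stay |
| decision | $d$ | $1/4$ | $p_x^0\pm\theta(\mu_+-\mu_-)$ |

Here $\mu_+$ and $\mu_-$ are distributions on the winning and losing states respectively. The distribution $p_x^0\ge(\mu_++\mu_-)/4$ is supported on the winning and losing states, and its winning mass does not depend on the action. At each decision state, one *good* action has the sign $+$ and the others have the sign $-$. Every hard task has finite diameter.

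**Lemma 15.** *Take $T'$ hard tasks with independent uniform good actions, each lasting at least $n_0=\lfloor120dA'/(6400\theta^2\kappa)\rfloor$ steps. With probability at least $1/20$, any agent makes at least $T'n_0/20\gtrsim T'dA'H^2/(\theta\epsilon)$ mistakes.*

*Proof.* *Occupancy.* Whatever the signs and actions, at any step each decision state has probability at most $2\kappa/(120d)$, and the winning and losing states together have probability at most $\kappa H/20$. Indeed, under these bounds a jump has probability at most $2\kappa$, and

$$(1-1/H)\kappa H/20+\kappa/60+\kappa/30=\kappa H/20.$$

The bounds therefore follow by induction. In particular, the agent is in a waiting state with probability at least $0.94$.

*Loss while waiting.* The optimal values of winning and losing states differ by $1/(1-\gamma^2)\ge H/2$. So a wrong action has $V^*(s)-Q^*(s,a)\ge\theta H/2$.

Fix a task and a step $i\le n_0$ in it. If the history ends in a waiting state, define a guess for each decision state $s$ as follows. Draw $j\ge1$ with probability proportional to $(\gamma(1-\kappa))^j$. Show a copy of the agent $j-1$ stays followed by a jump to $s$, and record its action there. For other histories, guess a fixed action. The law of the guess depends only on the history.

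Let $W$ be the probability of a wrong guess, given the history and the good actions, averaged over $s$. The difference $V^*(s_i)-V_i^{\mathcal A}$ is the expected discounted sum of the future gaps $V^*-Q^*$. Keeping only the action just after the first jump shows that, in a waiting state,

$$V^*(s_i)-V_i^{\mathcal A}\ge\frac{\gamma\kappa}{1-\gamma(1-\kappa)}\cdot\frac W{120}\cdot\frac{\theta H}2\ge\frac{\kappa\theta H^2W}{960}.$$

This exceeds $\epsilon$ when $W\ge1/4$.

*Information.* Fix $s$ and all other good actions in all tasks. Let $P_a$ be the law of the history when $a$ is good at $s$, and let $P_0$ be its law when all signs at $s$ are negative. Each use of $(s,a)$ contributes at most $64\theta^2$ to $\mathrm{KL}(P_0\|P_a)$, by comparison with the $\chi^2$ divergence. By Pinsker's and Jensen's inequalities, the guess is correct with probability at most

$$\frac1{A'}+\sqrt{\frac{32\theta^2}{A'}\cdot\frac{2\kappa n_0}{120d}}\le0.6.$$

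Thus $\mathbb EW\ge0.4$, and so $\Pr(W\ge1/4)\ge0.2$. Step $i$ is therefore a mistake with probability at least $0.14$. The fraction of mistakes among these $T'n_0$ steps has mean at least $0.14$, so it is at least $0.05$ with probability at least $0.09$. ∎

*Proof of Theorem 4.* We obtain each term of $\mathcal B$ separately, and the larger term is at least $\mathcal B/2$. In each case, averaging gives a fixed choice of good actions.

Templates of different types have rewards at least $1/4$ apart. The three non-decision templates have ranking gap at least $1/2$. So only the decision pairs need checking. Let $\mu_\pm$ be point masses.

*The second term.* Take $T'=T$, $A'=A$, $d=\lfloor S/120\rfloor$, $\theta=\max\{\omega,4000\epsilon/H\}$ and $p_x^0=(\mu_++\mu_-)/2$. Every decision pair has the sorted vector $(\frac12+\theta,\frac12-\theta,0,\dots)$. The tasks therefore have four templates and gap $\omega$, and Lemma 15 gives the term.

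*The first term.* Take $\theta=4000\epsilon/H$, $k=\lceil\log_2G\rceil$, $G'=G-3$ and

$$d=\min\{\lfloor S/120\rfloor,\lfloor G'/2\rfloor\},\quad A'=\min\{A,\lfloor G'/d\rfloor\},\quad T'=\min\{T,\lfloor G'/(dA')\rfloor\}.$$

The hypotheses give $d\ge k+1$, $A'\ge2$, $G\lesssim T'dA'\le G'$ and $\omega k(k+2)\le1/16$.

Give the $T'dA'$ decision pairs distinct labels in $\{0,1\}^k$, and fix $k$ losing states outside the support of $\mu_-$. For the label $(b_1,\dots,b_k)$, let $p_x^0$ put mass $\omega(2j+b_j)$ on the $j$-th of these states, mass $2/3$ on $\mu_+$, and the rest on $\mu_-$.

After the perturbation by $\theta$, the two largest entries lie in $[0.6,0.73]$ and $[0.2,0.4]$. The other entries are multiples of $\omega$ not exceeding $1/16$. Distinct labels give sorted vectors that differ by $\omega$ in some coordinate. So the tasks have gap $\omega$ and at most $G$ templates. Lemma 15 gives $\Omega(GH^3/\epsilon^2)$ mistakes. ∎

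*Proof of Proposition 5.* Take $T'=T$, $A'=2$, $S=120d$ and $\theta=4000\epsilon/H$. Let $\mu_\pm$ be uniform and $p_x^0=(\mu_++\mu_-)/2$. The tasks are i.i.d. and have four templates.

The decision template has $d$ entries $(\frac12+\theta)/d$, then $d$ entries $(\frac12-\theta)/d$, then zeros. Its second drop is at least $1/S$. Its first drop is $8000\epsilon/(Hd)$, which is below any fixed multiple of $\epsilon/(\sqrt SH^2)$ once $d$ is a large enough multiple of $H^2$. Lemma 15 gives $\Omega(TSH^3/\epsilon^2)$ mistakes. ∎
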